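# The End-to-End Optimality Gap of Adaptive Recoding for Batched Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive recoding, each node chooses how many packets to send for each batch so as to maximize the expected rank at the next node. The quantity of real interest is the expected rank at the destination. We compare this distributed rule with the best centralized linear recoding scheme on a line network without loss feedback. Let $M$ be the batch size, $L$ the number of hops and $q$ the field size. For independent packet loss with arbitrary loss rates and link speeds, we show that adaptive recoding at a suitable batch rate attains a fraction at least $1-(C+2\log_q L)/M$ of the centralized optimum, where $C$ is an absolute constant. At every lower batch rate, the same guarantee holds against centralized schemes using that rate. For $q\to\infty$ we prove three further results. The order $1/M$ is tight. For renewal packet loss with exponential tails of bounded scale, the relative gap at a suitable batch rate is $O(\ln^2(L+1)\ln M/M)$. For general stationary packet loss no constant fraction can be guaranteed, whatever the batch rate.

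## I. Introduction

Batched network codes, such as BATS codes [2], keep the cost of network coding low by combining only packets of the same small batch. With a good outer code, the throughput is essentially the total rank of the batches that reach the destination per unit time. Each node must therefore decide how to divide its transmissions among the batches. *Baseline recoding* treats all batches alike. *Adaptive recoding* [3], [4] looks at the rank of each batch and maximizes the expected rank at the next node.

Yin, Tang, Ng, Yang, Wang and Zhou [1] solved this one-hop problem for every field size and every stationary loss pattern. They adopted it as a substitute for the centralized problem of maximizing the end-to-end rank, and left the relation between the two as a future direction. The closest earlier results are the following.

- Tang *et al.* [3] gave numerical evidence that distributed adaptive recoding is close to optimal.
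- Optimization models and algorithms for choosing recoding numbers across several hops appear in [5], [6].
- The scaling of the achievable rate of a line network with its length is determined in [7], [8] for several regimes of block length. These results do not separate one rule for choosing recoding numbers from another.

We are not aware of an earlier bound on the gap between the distributed and centralized models that is uniform in the network. Such a bound is not obvious. A centralized scheme can discard damaged batches, prepare the rank distribution for a distant link, and collect small advantages over arbitrarily many hops.

In this paper, we determine the worst-case order of this gap for line networks with independent loss and a large field. Provided that the source does not overload the network, centralized control gains at most a constant rank per batch, regardless of the batch size, the number of hops, the loss rates and the link speeds. Overloading gains no more than this either. Thus one scalar, the batch rate, is all that needs to be chosen with knowledge of the whole path. The resulting relative gap $O(1/M)$ is tight, whereas baseline recoding loses $\Omega(1/\sqrt M)$ already on two hops. We also prove a weaker guarantee for renewal loss, and show that stationarity, which suffices for the one-hop theory in [1], gives no constant-factor guarantee.

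The paper is organized as follows. Section II gives the model and the main results. Section III studies the expected rank functions, and Section IV compares the two models. Section V concludes. The longer proofs are in the appendices.

## II. Distributed and Centralized Recoding

Write $[M]=\{0,1,\ldots,M\}$ and $x^+=\max\{x,0\}$. The symbols $C,C_1,C_2,\ldots$ and $M_0$ denote absolute constants.

### A. Batched Network Coding on a Line

The network has nodes $0,1,\ldots,L$. Link $l$ joins node $l-1$ to node $l$ and carries $n_l>0$ packets per unit time. We call $n_l$ its *speed*. Its loss pattern is a stationary binary process with reception probability $p_l>0$, and its capacity is $c_l=p_ln_l$. Let $S_l(t)$ be the number of packets received among the first $t$ sent for a batch.

The source generates $\beta$ batches of size $M$ per unit time. We call $\beta$ the *batch rate*. Let $R_l$ be the rank of a batch at node $l$, and let $T_l$ be its *recoding number* on link $l$, i.e., the number of packets sent for it.

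**Definition 1 (Recoding Scheme).** A *recoding scheme* at batch rate $\beta$ is a joint law of these variables such that $R_0=M$,
$$R_l\le\min\{R_{l-1},S_l(T_l)\},\qquad \beta\,\mathbb E[T_l]\le n_l,$$
and the process $S_l$ is independent of $(R_{l-1},T_l)$. Its *throughput* is $\beta\,\mathbb E[R_L]$. The supremum of the throughput is $\mathrm{OPT}(\beta)$, and $\mathrm{OPT}=\sup_\beta\mathrm{OPT}(\beta)$.

This covers every linear recoding rule over any field, including systematic recoding. The recoding numbers may depend on all link statistics and on the history of the batch, and batches may be discarded anywhere. The independence condition says that a node has no feedback on the losses of the batch it is sending. As in [1], coefficient vector overhead is ignored.

### B. Adaptive Recoding

Let $E_r(t)$ be the expected rank at the next node when $t$ uniformly random linear combinations over $\mathbb F_q$ are sent for a batch of rank $r$. A non-integer $t$ means a random choice between the two adjacent integers with mean $t$. We write $q=\infty$ for the large-field model, in which the next rank is $\min\{r,S_l(t)\}$.

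**Definition 2 (Adaptive Recoding [1]).** Given its input rank distribution $(h_0,\ldots,h_M)$, node $l-1$ uses an optimal solution of
$$\max_{t_r\ge0}\ \sum_{r=0}^M h_rE_r(t_r)\quad\text{s.t.}\quad\sum_{r=0}^Mh_rt_r=n_l/\beta.\tag{IP}$$
The throughput obtained when all nodes do so is $\mathrm{AR}_q(\beta)$.

All our results hold however ties in (IP) are broken.

### C. Main Results

A link has *independent loss* if its loss pattern is i.i.d. We put $\log_qL=0$ when $q=\infty$.

**Theorem 1.** Consider any $M$ and $q$, and any line network whose links have independent loss. Let $\gamma=C+2\log_qL$. There is a batch rate $\beta^*>0$ such that

a) $\mathrm{AR}_q(\beta)\ge(1-\gamma/M)\,\mathrm{OPT}(\beta)$ for all $0<\beta\le\beta^*$;

b) $\mathrm{AR}_q(\beta^*)\ge(1-\gamma/M)\,\mathrm{OPT}$.

In particular, for $\beta\le\beta^*$ the end-to-end expected rank is within $\gamma$ of the centralized optimum. If $q\ge L$, then $\gamma$ is bounded by an absolute constant.

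**Theorem 2.** There is $c>0$ such that, for every sufficiently large $M$, some line network with independent loss has $\mathrm{AR}_\infty(\beta)\le(1-c/M)\,\mathrm{OPT}$ for all $\beta$.

A link has *renewal loss* if its receptions form a stationary renewal process. Examples are independent loss and the Gilbert–Elliott models in which the bad state loses every packet. Let $X_1$ be the gap between consecutive receptions, divided by its mean.

**Theorem 3.** Let $M\ge2$ and $\Lambda\ge1$. Suppose every link has renewal loss with $\mathbb E[e^{s(X_1-1)}]\le e^{\Lambda s^2}$ for $|s|\le1/\Lambda$. Then for some $\beta^*$,
$$\mathrm{AR}_\infty(\beta^*)\ge\left(1-\frac{C\Lambda\ln^2(L+1)\ln M}{M}\right)\mathrm{OPT}.$$

**Theorem 4.** For every $\delta>0$ there are a batch size and a line network with stationary (not necessarily ergodic) loss patterns such that $\mathrm{AR}_\infty(\beta)\le\delta\,\mathrm{OPT}$ for all $\beta$.

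Theorems 1 and 3 are proved in Section IV. Theorems 2 and 4 are proved in Appendices D and E.

### D. Two Examples

Both examples use $q=\infty$ and identical links of unit speed, with independent loss and fixed $p\in(0,1)$.

*Baseline recoding does not satisfy Theorem 1.* Let $L=2$, and let $t$ be the larger of the two fixed recoding numbers. The throughput is at most $\mathbb E[\min\{M,S_1(t),S_2(t)\}]/t$. If $pt\ge M+M^{2/3}$, this is $p(1-\Omega(M^{-1/3}))$. Otherwise it is at most $p-\mathbb E|S_1(t)-S_2(t)|/(2t)$. By the central limit theorem, the best baseline throughput is therefore at most
$$p\left(1-(1-o(1))\sqrt{(1-p)/(\pi M)}\right).$$
Now send $\lfloor(M-M^{2/3})/p\rfloor$ packets on link 1, and $r/p$ packets on link 2 for rank $r$. This attains the same expression with $2\pi$ in place of $\pi$. So baseline recoding has relative gap $\Omega(M^{-1/2})$.

*The restriction on the batch rate is needed.* Fix $M$, take $\beta=1$ and let $L\to\infty$. Adaptive recoding sends one packet per batch at the source, so all later ranks are at most 1. For $z_l=\mathbb E[R_l]$, Jensen's inequality gives $z_l\le z_{l-1}(1-(1-p)^{1/z_{l-1}})$. Hence $z_L\le\exp(-L(1-p)^{1/z_L})$, which implies $z_L\le(1+o(1))|\ln(1-p)|/\ln L$. Another scheme keeps one batch in $t$ and sends $t$ packets for it on each link. With a suitable $t=(1+o(1))\ln L/|\ln(1-p)|$, its throughput is $(1-o(1))M/t$. Thus $\mathrm{AR}_\infty(1)/\mathrm{OPT}(1)\le1/M+o(1)$.

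## III. Expected Rank Functions

In this section we fix a link with renewal loss and omit its index.

### A. Formulation

Let $G_r$ be the sum of $r$ independent gaps between receptions, and let $X_r=pG_r$, so that $\mathbb E[X_r]=r$. We measure resource by $u=pt$, and write $S$ for the number of packets received. Define
$$\ell(r,u)=\mathbb E[(r-S)^+],\qquad K_\theta(r)=\inf_{u\ge0}\{\theta u+\ell(r,u)\},\quad0\le\theta\le1.$$
So $K_\theta(r)$ is the least sum of resource cost and lost rank when resource has price $\theta$.

**Lemma 1.**

a) $\ell(r,u)=\mathbb E[(X_r-u)^+]$.

b) For $y\ge0$, both $\ell(r,ry)/r$ and $K_\theta(r)/r$ are non-increasing in $r\ge1$. Also, $K_\theta(r)-\theta r$ is non-decreasing in $r\ge0$.

c) For finite $q$ and every integer $k\ge0$, we have $r-E_r(u/p)\le\ell(r+k,u)+2q^{-k}$.

*Proof.* Packet $t+1$ raises $\min\{r,S\}$ exactly when it is received and the $r$-th preceding reception is more than $t$ slots earlier. This has probability $p\Pr(G_r>t)$. Summing and interpolating gives a).

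Part b) follows from Jensen's inequality, since $X_r/r$ is a reversed martingale and $X_r-r$ is a martingale. For its last claim, note that allowing $u<0$ in a) does not change the infimum defining $K_\theta$.

For c), the left kernel of a uniformly random $r\times s$ matrix has expected size at most $1+q^{r-s}$. So its expected dimension is at most $\log_q(1+q^{r-s})\le(r+k-s)^++2q^{-k}$. ∎

Let $X_r^\downarrow(s)=\min\{u:\Pr(X_r>u)\le s\}$. By a) and the variational formula for conditional value-at-risk [9],
$$K_\theta(r)=\int_0^\theta X_r^\downarrow(s)\,ds.\tag{1}$$
In particular, $K_\theta(r)$ is continuous and concave in $\theta$, with $K_0(r)=0$ and $K_1(r)=r$.

### B. Properties across Ranks

For independent loss, $K_\theta(r)$ lies nearly between an affine function of $r$ and a square-root curve tangent to it at $M$. The bounds are uniform in $p$ and $\theta$, which matters because long networks have arbitrarily small prices. Put $w(y)=2\sqrt y-y$.

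**Lemma 2.** Let the loss be independent and $M\ge M_0$. For every $\theta\in[0,1]$ there are $a\in[\theta,1]$ and $b\ge0$ such that
$$K_\theta(r)\le a(r+10)+b\qquad(0\le r\le2M),\tag{2}$$
$$K_\theta(r)\ge(1-30/M)\big(ar+b\,w(r/M)\big)\qquad(M/3\le r\le M).\tag{3}$$

*Proof.* See Appendix A. ∎

### C. Nonlinear Objectives

A centralized scheme may value the next rank nonlinearly. The following lemma bounds its benefit through the secant slopes of the valuation. For $0\le\tau\le\ln M$, put
$$\nu=2\sqrt{M(1+\tau)},\qquad\eta=\nu/M.$$

**Lemma 3.** Let the loss be independent, $M\ge M_0$, $M/3\le r\le M$ and $1-\theta\ge e^{-\tau}$. Let $V(s)=sv(s)$, where $v$ is positive and non-decreasing on $[r]$. Suppose that $A>0$ and
$$\frac{V(r)-V(r-j)}{j}\ge Ae^{-\Gamma(j^2)},\qquad j=1,\ldots,r,$$
where $\Gamma$ is non-negative, non-decreasing and concave on $[0,\infty)$. Put $g=\Gamma(C_1^2\nu^2)$. If $0\le\psi\le1$ and $\lambda\ge\psi A\theta(1+C_2\eta g)$, then for all $u\ge0$,
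$$\mathbb E[V(\min\{r,S\})]-\lambda u\le\big(V(r)-\psi AK_\theta(r)\big)^+.$$

*Proof.* See Appendix B. ∎

## IV. Comparing the Distributed and Centralized Models

We first bound adaptive recoding from below by a scalar recursion. The recursion supplies a price for each link. We then use nearly the same prices to bound every scheme from above.

### A. A Lower Bound for Adaptive Recoding

Let all links have renewal loss. Put $k=\lceil\log_qL\rceil$, and fix $k'\ge0$ and $1\le B<M$. Suppose each link $l$ has a compact convex set $\mathcal K_l$ of triples $(\theta,a,b)$ with the following properties, where $K$ refers to that link:

i) every triple satisfies $0\le\theta\le a\le1$, $b\ge0$ and $aM+b\le2K_\theta(M)$;

ii) for each $\theta\in[0,1]$, some triple $(\theta,a,b)$ satisfies $K_\theta(r+k)\le a(r+k')+b$ for all $r\in[M]$.

These imply $(0,0,0)\in\mathcal K_l$. Define
$$x_0=\beta M,\qquad x_l=\min_{(\theta,a,b)\in\mathcal K_l}\{\theta c_l+(1-a)x_{l-1}-b\beta\},\qquad F(\beta)=x_L-B\beta.\tag{4}$$
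Given minimizers $(\theta_l,a_l,b_l)$, define backwards
$$A_L=1,\quad B_L=B,\qquad A_{l-1}=A_l(1-a_l),\quad B_{l-1}=B_l+A_lb_l.$$
Comparison with $(0,0,0)$ gives $x_l\le x_{l-1}\le\beta M$. Using this and unrolling (4), we obtain
$$\theta_lc_l\le\beta(a_lM+b_l),\qquad F(\beta)=\sum_{l=1}^LA_l\theta_lc_l+\beta(A_0M-B_0).\tag{5}$$

**Lemma 4.**

a) $\mathrm{AR}_q(\beta)\ge F(\beta)+(B-k'-2)\beta$ for all $\beta>0$.

b) $F$ is concave and has a maximizer $\beta^*>0$. For each $\beta\le\beta^*$, the minimizers can be chosen so that $A_0M\ge B_0$, with equality when $\beta=\beta^*$.

*Proof.* By Lemma 1c) and Lagrange duality, the expected rank lost by a solution of (IP) is at most
$$\frac2L+\min_{\sum h_ru_r\le c_l/\beta}\sum_rh_r\ell(r+k,u_r)=\frac2L+\max_{0\le\theta\le1}\Big\{\sum_rh_rK_\theta(r+k)-\frac{\theta c_l}\beta\Big\}.$$
This also holds for $q=\infty$, where $k=0$. Multipliers above 1 are unnecessary because $\ell$ is 1-Lipschitz in $u$. By ii), the numbers $y_l=\beta(\mathbb E[R_l]+k')$ satisfy
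$$y_l\ge\min_{\mathcal K_l}\{\theta c_l+(1-a)y_{l-1}-b\beta\}-2\beta/L.$$
The minimum is non-decreasing and 1-Lipschitz in $y_{l-1}$. So $y_L\ge x_L-2\beta$, which proves a).

By induction each $x_l$ is concave in $\beta$. A triple with $\theta=1$ shows that $F(\beta)\le c_L-B\beta$. By i), as $\beta\to0$,
$$x_{l-1}-x_l\le\beta\max_\theta\{2K_\theta(M)-\theta c_l/\beta\}\le2\beta\,\ell(M,c_l/(2\beta))=o(\beta).$$
So $F(\beta)/\beta\to M-B>0$, and a maximizer $\beta^*>0$ exists.

Apply the envelope theorem at each step of (4). It shows that each one-sided derivative of $F$ equals $A_0M-B_0$ for some choice of minimizers. For $\beta\le\beta^*$, use the left derivative, which is non-negative. At $\beta^*$ the right derivative is non-positive. The minimizers at each step form a convex set, so some point on the segment between the two choices gives $A_0M=B_0$. ∎

### B. An Upper Bound for All Schemes

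Now let all links have independent loss, with $M\ge M_0$ and $k\le M$. Let $\mathcal K_l$ be the closed convex hull of the triples in Lemma 2. Since $K_\theta$ is continuous and concave in $\theta$, (3) holds throughout $\mathcal K_l$. So i) and ii) hold with $k'=k+10$. Fix $\beta\le\beta^*$ and minimizers as in Lemma 4b).

We use the standard Lagrangian bound for constrained Markov decision processes [10]. The work lies in finding the potential functions. The recursion suggests valuing a batch of rank $r$ at node $l$ by $A_lr-B_l$. This is negative for small $r$, whereas a scheme can discard a batch at no cost. We therefore construct a non-negative function with the same value and nearly the same slope at $r=M$.

Define
$$\rho_l=B_l/M,\qquad\alpha_l=A_l-\rho_l,\qquad m_l=\alpha_l-\alpha_{l-1}=A_l(a_l+b_l/M),\qquad\tau=\ln(1/A_0).$$
Then $0\le\alpha_0\le\cdots\le\alpha_L\le1$ and $1/M\le\rho_l\le\rho_0\le A_0$. Hence $\tau\le\ln M$ and $1-\theta_l\ge1-a_l\ge e^{-\tau}$. Moreover,
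$$\sum_l\frac{m_l}{A_l}=\sum_la_l+\frac1M\sum_lb_l\le\tau+\frac{\rho_0}{A_0}\le\tau+1.\tag{6}$$
Take $\eta$ as in Section III-C, and put
$$\omega_l=1-24C_2\eta\sum_{i>l}\frac{m_i}{A_i},\qquad\varphi(\xi)=\begin{cases}1-\xi+\xi^3/3&0\le\xi\le1,\\1/3&\xi>1.\end{cases}$$
By (6), $\omega_l\in[1/2,1]$ if $M_0$ is large enough. The potential is
$$V_l(r)=rv_l(r),\qquad v_l(r)=\alpha_l\,\varphi\!\left(\frac{\omega_l\rho_l(1-r/M)}{\alpha_l}\right).$$
The price of link $l$ is $\lambda_l=A_l\theta_l(1+e_l)$, where
$$e_l=C_3\left[\frac1M+\eta^2(1+\tau)\frac{\rho_0}{A_l}+\eta\ln\Big(1+\frac{\eta^2\rho_0^2}{\alpha_l^2}\Big)\right].\tag{7}$$
If $\alpha_l=0$, set $v_l=0$ and $e_l=0$. Each $V_l$ is non-negative and non-decreasing.

**Lemma 5.** For every link $l$, every $r\in[M]$ and every $u\ge0$,
$$\mathbb E[V_l(\min\{r,S\})]-\lambda_lu\le V_{l-1}(r).$$

*Proof.* See Appendix C. ∎

### C. Independent Packet Loss

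*Proof of Theorem 1.* We first show that the surcharges $e_l$ do not accumulate with $L$. The logarithm in (7) decreases in $\alpha_l$, and $m_l=\alpha_l-\alpha_{l-1}$. Its sum with weights $m_l$ is therefore at most
$$\int_0^\infty\ln(1+\eta^2\rho_0^2/\alpha^2)\,d\alpha=\pi\eta\rho_0.$$
Using (6), $\rho_0\le e^{-\tau}$ and $\eta^2=4(1+\tau)/M$, we get
$$\sum_lm_le_l\le\frac{C_3}M\Big[1+4(1+\tau)^3e^{-\tau}+4\pi(1+\tau)e^{-\tau}\Big]\le\frac{C_4}M.$$
Here $C_4$ does not depend on $B$. By (5), $A_l\theta_lc_l\le\beta Mm_l$, so
$$\sum_l\lambda_lc_l\le\sum_lA_l\theta_lc_l+C_4\beta.$$

Choose $B=C_4+k+12$, and take $C\ge M_0$ large enough that $2B\le\gamma$. If $\gamma\ge M$, the theorem is trivial. Otherwise the assumptions of the preceding subsections hold.

Consider any scheme at any batch rate $\beta'$. Conditioning on $(R_{l-1},T_l)$ in Lemma 5 gives
$$\mathbb E[V_l(R_l)]\le\mathbb E[V_{l-1}(R_{l-1})]+\lambda_lc_l/\beta'.$$
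We have $V_0(M)=A_0M-B_0$. Since $\varphi(\xi)\ge1-\xi$, we also have $V_L(r)\ge(1-2B/M)r$. Summing over the links,
$$(1-2B/M)\,\beta'\,\mathbb E[R_L]\le\beta'(A_0M-B_0)+\sum_lA_l\theta_lc_l+C_4\beta.$$
If $\beta'=\beta$, the right side equals $F(\beta)+C_4\beta$. If $\beta=\beta^*$, it has this value for every $\beta'$, because $A_0M=B_0$. By Lemma 4a), $F(\beta)+C_4\beta\le\mathrm{AR}_q(\beta)$. This proves both parts. ∎

### D. Renewal Packet Loss

*Proof of Theorem 3.* We may assume $M\ge\max\{\Lambda,3\}$, since otherwise the bound is trivial for large $C$. On link $l$, let $\kappa_l(\theta)=K_\theta(M)-\theta M$. This function is concave and vanishes at 0 and 1. By Lemma 1b), the sets
$$\mathcal K_l=\{(\theta,\theta,b):0\le\theta\le1,\ 0\le b\le\kappa_l(\theta)\}$$
satisfy i) and ii) with $k=k'=0$. Apply Lemma 4 with $B=2$ at $\beta^*$. The minimizers have $b_l=\kappa_l(\theta_l)$, and
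$$A_0M=2+\sum_lA_lb_l,\qquad\mathrm{AR}_\infty(\beta^*)\ge\sum_lA_l\theta_lc_l.\tag{8}$$
In particular $A_0>0$, so every $\theta_l<1$.

For an arbitrary scheme at batch rate $\beta'$, let $z_l=\beta'\mathbb E[R_l]$. Lemma 1b) gives $K_\theta(r)\ge rK_\theta(M)/M$. As $z_{l-1}\ge z_L$, for every $\theta$ we obtain
$$z_l\le\theta c_l+(1-\theta)z_{l-1}-z_L\kappa_l(\theta)/M.$$
Put $d_l=A_l-A_0$. When $d_l>0$, use $\theta=A_l\theta_l/d_l\in[\theta_l,1]$ and multiply by $d_l$. By concavity, $d_l\kappa_l(\theta)\ge d_{l-1}b_l/(1-\theta_l)$. Hence
$$d_lz_l\le d_{l-1}z_{l-1}+A_l\theta_lc_l-\frac{z_L}M\Big(A_lb_l-\frac{A_0b_l}{1-\theta_l}\Big).$$
When $d_l=0$, all these terms vanish. Summing and using (8),
$$z_L\Big(1-\frac2M-\frac{A_0}M\sum_l\frac{b_l}{1-\theta_l}\Big)\le\mathrm{AR}_\infty(\beta^*).\tag{9}$$

Take $s=(\Lambda M)^{-1/2}$. By (1) and Jensen's inequality, $e^{s\kappa_l(\theta)/\theta}\le e/\theta$. The lower tail gives $e^{s\kappa_l(\theta)/(1-\theta)}\le e/(1-\theta)$. Thus $\kappa_l(\theta)\le3\sqrt{\Lambda M}\,\mathsf H(\theta)$, where $\mathsf H$ is the binary entropy in nats.

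By the chain rule, $\sum_lA_l\mathsf H(\theta_l)$ is the entropy of the probability vector $(A_0,A_1\theta_1,\ldots,A_L\theta_L)$. So (8) gives $A_0=O(\sqrt{\Lambda/M}\ln(L+1))$. Also,
$$\frac{\mathsf H(\theta)}{1-\theta}\le\ln\frac1{1-\theta}+\theta(1+\ln L)+\frac1L,\qquad\sum_l\theta_l\le\sum_l\ln\frac1{1-\theta_l}=\ln\frac1{A_0}\le\ln M.$$
Hence $\sum_lb_l/(1-\theta_l)=O(\sqrt{\Lambda M}\ln(L+1)\ln M)$. Substituting in (9) completes the proof. ∎

## V. Concluding Remarks

On line networks with independent loss and a large field, the one-hop objective of [1] is an almost exact substitute for the end-to-end objective once the batch rate is chosen well. The worst-case relative gap is $\Theta(1/M)$. The relays need no knowledge of the rest of the path, and a suitable batch rate is a maximizer of the concave function (4).

Our constants are large and have not been optimized. The results describe how the gap scales, and do not give a useful numerical bound for batch sizes such as 16. The networks in Theorem 2 are very long, and the gap may be of smaller order on short lines. We do not know whether the term $\log_qL$ in Theorem 1 or the logarithms in Theorem 3 are of the right order. General hidden Markov loss, which lies between Theorems 3 and 4, also remains open.

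## Appendix A: Proof of Lemma 2

Let $\Phi$ be the standard normal distribution function. We use two published results.

- *Goldstein [11, Theorem 1.1].* Let $Y_1,\ldots,Y_r$ be i.i.d. with mean 0, variance $\sigma^2>0$ and finite third moment. The $L^1$ distance between the distribution functions of $\sum_iY_i$ and $N(0,r\sigma^2)$, which equals that between their quantile functions, is at most $\mathbb E|Y_1|^3/\sigma^2$.
- *Zubkov and Serov [12], following Alfers and Dinges.* Let $0<p<1$ and $H(x)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$. For $S(t)$ binomial with parameters $(t,p)$ and integers $1\le i<t$,
$$\Pr(S(t)\le i-1)\le\Phi\Big(\operatorname{sgn}(i/t-p)\sqrt{2tH(i/t)}\Big)\le\Pr(S(t)\le i).$$

If $\theta=0$ or $p=1$, take $(a,b)=(\theta,0)$. Otherwise define $z_\theta$ by $\Phi(-z_\theta)=\theta$.

**Case I: $\theta\ge1/2$.** The variable $Y=X_1-1$ has variance $\sigma^2=1-p$ and third moment $(2-p)\sigma^2$. Since $Y\ge-1$, we have $\mathbb E|Y|^3\le4\sigma^2$. By (1) and Goldstein's bound,
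$$|K_\theta(r)-\theta r-g_0\sqrt r|\le4,\qquad g_0=\sigma\Phi'(z_\theta).$$
The Cauchy–Schwarz inequality gives $g_0^2\le1-\theta$. Put $g=\min\{g_0,2\sqrt M(1-\theta)\}$. If $g\ne g_0$, then $g_0<1/(2\sqrt M)$. So in either case $|K_\theta(r)-\theta r-g\sqrt r|\le5$ for $r\le2M$.

Take $a=\theta+g/(2\sqrt M)\in[\theta,1]$ and $b=g\sqrt M/2$. Then
$$\theta r+g\sqrt r=ar+b\,w(r/M)\le ar+b.$$
Since $a\ge1/2$, both (2) and (3) follow.

**Case II: $0<\theta<1/2$.** For $y\ge1/p$, let $D(y)=yH(1/y)$. Then $D(1/p)=D'(1/p)=0$, and $D''(y)=1/(y(y-1))$ is positive and decreasing. Therefore $D'^2=2\int D'D''\ge2DD''$. So $D$ is convex and $\sqrt D$ is concave.

For $z,x>0$, define $t_z(x)=xD^{-1}(z^2/(2x))$. This is concave in $x$, being the perspective of a concave function. Also, $t_z(x)/x$ is a convex function of $x^{-1/2}$, because the inverse of $\sqrt D$ is convex.

For integer $t$ we have $\Pr(G_r>t)=\Pr(S(t)\le r-1)$. By the Zubkov–Serov inequalities, this is at most $\Phi(-z)$ if $t\ge t_z(r)$. For $r\ge2$, it exceeds $\Phi(-z)$ if $t<t_z(r-1)$. Thus
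$$p\,t_z(r-1)\le X_r^\downarrow(\Phi(-z))\le p\,t_z(r)+1.$$
Let $f(x)=\int_{z_\theta}^\infty p\,t_z(x)\Phi'(z)\,dz$. By (1),
$$f(r-1)\le K_\theta(r)\le f(r)+\theta,$$
where the lower bound needs $r\ge2$ and the upper bound needs $r\ge1$.

The function $f$ is finite and concave, $f(x)\ge\theta x$, and $f(x)/x$ is convex in $x^{-1/2}$. The two curvature properties together make $f$ differentiable. Let $ax+b$ be its tangent at $M$. Then $a\ge\theta$, $b\ge0$, and (2) holds.

The function $ax+b\,w(x/M)$ has the same value and derivative at $M$ as $f$. After division by $x$ it is affine in $x^{-1/2}$, so it is at most $f(x)$. Concavity gives $f(r-1)\ge(1-1/r)f(r)$, and (3) follows. Finally,
$$(1-1/M)\,aM\le K_\theta(M)\le\theta M+\ell(M,M)\le M/2+\sqrt M,$$
so $a\le1$ for large $M$. ∎

## Appendix B: Proof of Lemma 3

Write $\ell(u)=\ell(r,u)$, $K=K_\theta(r)$, $J=(r-S)^+$ and $u_1=r-\nu$. For large $M_0$ we have $u_1\ge M/4$.

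**Tail estimates.** Let $t$ be an integer with $pt\ge u_1-1$. For $j\ge2\nu+1$ and $s=r-j\ge1$, we have $s\le pt-\nu$. The ratio of the binomial probabilities at $s-1$ and $s$ is
$$\frac{s(1-p)}{(t-s+1)p}\le\frac s{pt}\le\frac s{s+\nu}\le1-\frac\nu M\le1-\frac1\nu.$$
(If $p=1$, both probabilities vanish.) So beyond $2\nu+1$, the weights $j\Pr(J=j)$ decay with ratio at most $1-1/(2\nu)$. It follows that
$$\mathbb E[J^3]\le\bar\nu^2\,\mathbb E[J],\qquad\bar\nu=C_1\nu,\tag{10}$$
for an absolute constant $C_1$. By mixing adjacent integers, (10) holds for all $u\ge u_1$.

Hölder's inequality and (10) give $\mathbb E[J]\le\bar\nu\Pr(J\ge1)$. Applied at $t=\lfloor u/p\rfloor$, this yields $\ell(u)\le\bar\nu\Pr(X_r>u)=-\bar\nu\,\ell'(u+)$. Hence
$$\ell(u+x)\le\ell(u)e^{-x/\bar\nu}\qquad(u\ge u_1,\ x\ge0).\tag{11}$$
Set $C_2=16C_1$ and $\sigma=Ae^{-g}$.

**Case I: $u\ge u_1$.** Apply Jensen's inequality under the law proportional to $j\Pr(J=j)$. With (10), it gives
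$$\mathbb E[V(\min\{r,S\})]\le V(r)-A\,\mathbb E[Je^{-\Gamma(J^2)}]\le V(r)-\sigma\ell(u).\tag{12}$$
By (11), $K\le\theta(u+\bar\nu g)+e^{-g}\ell(u)$. Since $\bar\nu\le4C_1\eta u$, we get $\psi AK\le\lambda u+\sigma\ell(u)$. Together with (12), this proves the claim.

**Case II: $u<u_1$.** We first show that
$$K\le\theta(u_1+4\bar\nu g)+\nu e^{-g}\qquad\text{for all }g\ge0.\tag{13}$$
Since $X_1\ge0$ and $\mathbb E[X_1^2]\le2$, we have $\mathbb E[e^{s(r-X_r)}]\le e^{Ms^2}$ for $s>0$. By (1), $(K-\theta r)/(1-\theta)$ is the average of $r-X_r^\downarrow$ over $[\theta,1]$. By Jensen's inequality it is at most $Ms+\tau/s$, and hence at most $\nu$. This is (13) for $g=0$.

For $g\ge1$, use $\ell(u_1)\le\nu+\sqrt M\le2\nu$ and (11) with $x=\bar\nu(g+1)$. This gives $K\le\theta(u_1+2\bar\nu g)+\nu e^{-g}$. For $0<g<1$, average the bounds at 0 and 1, giving the latter the weight $(1-e^{-g})/(1-e^{-1})\le2g$. This proves (13), and so $\psi AK\le\lambda u_1+\sigma\nu$.

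Now let $f(u)=\mathbb E[S\,v(\min\{r,S\})]$, which is at least $\mathbb E[V(\min\{r,S\})]$. For integers $t\ge1$,
$$f(pt)/(pt)=\mathbb E[v(\min\{r,1+S(t-1)\})].$$
So $f(u)/u$ is non-decreasing at these points, and by linear interpolation everywhere.

At $u_1$ we have $\mathbb E[(S-r)^+]=\ell(u_1)-\nu$. Since $V(r)-V(r-j)\ge jv(r)$, inequality (12) also holds with $\sigma'=\max\{\sigma,v(r)\}$. Therefore
$$f(u_1)\le V(r)-\sigma'\ell(u_1)+v(r)(\ell(u_1)-\nu)\le V(r)-\sigma\nu.$$
We conclude that
$$f(u)-\lambda u\le\frac u{u_1}\big(f(u_1)-\lambda u_1\big)\le(V(r)-\psi AK)^+.\qquad∎$$

## Appendix C: Proof of Lemma 5

The claim is trivial if $r=0$ or $\alpha_l=0$. Otherwise omit the index $l$, and put
$$x=1-r/M,\qquad\tilde\rho=\omega\rho,\qquad\xi=\tilde\rho x/\alpha,\qquad\hat A=A/(1-30/M).$$
Let $\chi=-\varphi'(\xi)=(1-\xi^2)^+$ and $\psi_0=\varphi(\xi)+\xi\chi=1-\frac23\min\{\xi,1\}^3$. Note that $\chi\le\psi_0$.

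**Step 1: the change of potential.** Convexity of $\varphi$ gives $\alpha'\varphi(y'/\alpha')\ge\psi_0\alpha'-\chi y'$ for all $\alpha',y'\ge0$, where the left side is read as 0 at $\alpha'=0$. Equality holds at $(\alpha,\tilde\rho x)$. Also,
$$\omega_{l-1}\rho_{l-1}-\omega_l\rho_l\le Ab/M-24C_2\eta m\rho/A.$$
Put $y=m+xAb/M=A(a+(1+x)b/M)$, so that $y\le2m$. Combining these facts,
$$v_l(r)-v_{l-1}(r)\le\psi y,\qquad\psi:=\psi_0-12C_2\eta\chi\rho x/A.\tag{14}$$
For large $M_0$ we have $\psi\in[0,1]$.

**Step 2: reduction to Lemma 3.** Let $\bar r=\max\{r,\lceil M/3\rceil\}$. Then $2\sqrt{M/\bar r}-1\ge1+x$, so (3) gives $\hat AK_\theta(\bar r)\ge\bar ry$. We apply Lemma 3 at rank $\bar r$, with parameters $\hat A$ and $\psi$.

If $r\ge M/3$, we apply it to $v_l$. If $r<M/3$, we apply it to the constant function with value $v_l(r)$. In the latter case Lemma 1b) gives, with $\bar u=u\bar r/r$,
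$$\mathbb E[V_l(\min\{r,S\})]-\lambda u\le\frac r{\bar r}\Big[v_l(r)\big(\bar r-\ell(\bar r,\bar u)\big)-\lambda\bar u\Big].$$
In both cases Lemma 3 yields the bound $r(v_l(r)-\psi y)^+$, which is at most $V_{l-1}(r)$ by (14).

It remains to check the hypothesis on $\lambda$. Put
$$\epsilon=\frac1M+\eta(1+\tau)\frac{\rho_0}A+\ln\Big(1+\frac{\eta^2\rho_0^2}{\alpha^2}\Big).$$
For a large enough $C_3$ in (7), it suffices to find an admissible $\Gamma$ with
$$\psi+C_2\eta g\le1+O(1/M+\eta\epsilon).\tag{15}$$
All implied constants here are absolute. Let $\sigma_j$ denote the secant slopes in Lemma 3.

**Step 3: the case $\xi>1/2$.** We have $\sigma_j\ge\alpha/3$, so we may take $\Gamma$ to be the constant
$$g=\ln(3\hat A/\alpha)\le\ln\big(6(1+\rho_0/\alpha)\big)\le\ln(12/\eta)+\epsilon.$$
Here $\psi\le11/12$, and $C_2\eta\ln(12/\eta)\le1/12$ for large $M_0$. So (15) holds.

**Step 4: the case $\xi\le1/2$.** Put $\tilde A=\alpha+\tilde\rho$. Then $\tilde\rho/\tilde A\le\rho/A$, and (6) gives $0\le\ln(\hat A/\tilde A)=O(\epsilon)$.

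Suppose first that $r\ge M/3$. Let $s=\tilde\rho j/(\alpha M)$, and let $\bar\chi$ be the average of $-\varphi'$ over $[\xi,\xi+s]$. If $s\le1/4$, then $\bar\chi\ge1-(\xi+s)^2\ge7/16$. If $s>1/4$, then $\bar\chi\ge7/(64s)$. In both cases $1/\bar\chi\le1+40(\xi^2+s^2)$. Further,
$$\sigma_j=v_l(r-j)+(1-x)\tilde\rho\bar\chi\ge\bar\chi Y,\qquad Y:=v_l(r-j)+(1-x)\tilde\rho.$$
Since $\varphi(z)\ge\max\{1-z,1/3\}$, we have $Y\ge\tilde A-\tilde\rho(2x+j/M)$ and $Y\ge\tilde A/3$. Using $\ln(\tilde A/Y)\le(\tilde A-Y)/Y$, we obtain
$$\ln\frac{\hat A}{\sigma_j}\le\ln\frac{\hat A}{\tilde A}+\frac{3\rho}A\Big(2x+\frac jM\Big)+40\xi^2+\ln\Big(1+\frac{40\rho_0^2j^2}{\alpha^2M^2}\Big).$$
The right side is non-decreasing and concave in $j^2$, and we take it as $\Gamma(j^2)$.

Suppose next that $r<M/3$. Then $x>2/3$, so $\tilde\rho\le3\alpha/4$ and $\sigma_j=v_l(r)\ge\alpha/2\ge2\tilde A/7$. Also $\tilde A-\sigma_j\le\tilde\rho(1+x)\le5\tilde\rho x/2$. So we may take the constant $\Gamma=\ln(\hat A/\tilde A)+9\rho x/A$.

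In both situations,
$$g\le9\rho x/A+40\xi^2+O(\epsilon).$$
Since $\chi\ge3/4$, we have $\psi\le1-\frac23\xi^3-9C_2\eta\rho x/A$. Hence
$$\psi+C_2\eta g\le1+\big(40C_2\eta\xi^2-\tfrac23\xi^3\big)+O(\eta\epsilon)\le1+O(\eta^3+\eta\epsilon).$$
As $\tau\le\ln M$, we have $\eta^3=O(1/M)$. This proves (15). ∎

## Appendix D: Proof of Theorem 2

We build a network in which node 1 protects the batches of highest rank, although protecting the damaged batches is better for the rest of the path.

**The network.** Fix a small $s>0$. Links 1 and 2 have reception probability $p=2^{-1/M}$. They are followed by a *tail* of $N$ identical links with loss probability $\varepsilon$.

A *reference scheme* uses $\beta=1$. It sends $M$ packets at the source. For rank $r$ it sends $r+\mathbf 1\{r<M\}$ packets at node 1, and $r+M$ packets on each tail link. Set $n_1$ and $n_2$ equal to its usage of links 1 and 2. Set the common tail speed $n$ equal to its usage of link 3.

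Let $\mu=\ln2$, and let $\Pi$ be Poisson with mean $\mu$. By Poisson convergence, as $M\to\infty$,
$$n_1=M,\qquad n_2=M-\mu+\tfrac12+o(1),\qquad n=2M-y_0+o(1),\qquad y_0:=2\mu-\tfrac14.$$

Let $d(r,t)$ be the expected rank lost on a tail link. For $r\ge1$ and $j\ge0$, we have $d(r,r+j)\sim\binom{r+j}{j+1}\varepsilon^{j+1}$ as $\varepsilon\to0$. For $t<r$, we have $d(r,t)\ge1$. Put
$$N=\lceil s/d(M,2M)\rceil,\qquad W(r)=\binom{r+M}{M+1}\Big/\binom{2M}{M+1}.$$
The function $W$ increases from $W(0)=0$ to $W(M)=1$, and $W(M-j)\to2^{-j}$ for fixed $j$.

Given $M$, take $\varepsilon$ so small that the following holds for all $r\in[M]$ and all integers $t\ge0$, with $i=t-r-M\mathbf 1\{r\ge1\}$:
$$Nd(r,r+M)\le sW(r)+\tfrac1M,\qquad Nd(r,t)\ge\max\big\{s(W(r)-i)-\tfrac1M,\ -M^2i\big\}.\tag{16}$$
This is possible because $Nd(r,r+M)\to sW(r)$, the lower bound is trivial for $i\ge1$, and $Nd(r,t)\to\infty$ in the finitely many cases with $i<0$.

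Let $g_j=\mathbb E[2^{-(\Pi-j)^+}]$ and $\omega=\mathbb E[2^{-\Pi};\Pi\ge1]<1/2$. Define
$$\Psi_{\rm ref}=\tfrac12g_0+\omega g_1,\qquad\Psi_{\rm ad}=\tfrac12g_1+\omega g_0,\qquad\Delta=\Psi_{\rm ad}-\Psi_{\rm ref}>0.$$
The reference scheme has $\mathbb E[W(R_2)]\to\Psi_{\rm ref}$. By (16),
$$M-y_0-s\Psi_{\rm ref}-o(1)\le\mathrm{OPT}\le M.$$
Put $Z=s(\Psi_{\rm ref}+\Delta/2)\le s$. It suffices to derive a contradiction from the assumption that, along a sequence $M\to\infty$, adaptive recoding has throughput at least $M-y_0-Z$ at some rate $\beta=M/(M+\delta)$.

**The batch rate is close to 1.** Let $z_l=\beta\mathbb E[R_l]$, $D=z_2-z_L$ and $U=n-z_L-M\beta\Pr(R_L\ge1)$. Ranks never increase, so $\beta\mathbb E[i]\le U$ on every tail link. Sum (16) over the tail. Since $D\le M$, we get
$$U\ge-1/M,\qquad D\ge s\big(\beta\mathbb E[W(R_L)]-U\big)-\beta/M.\tag{17}$$
From $z_L\le\beta M$, we see that $\delta$ is bounded above. The source sends at most $M+\delta+1$ packets per batch, so $\beta\Pr(R_L\ge1)\ge z_L/(M+\delta+1)$. With (17), this shows that $\delta$ is bounded below.

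Pass to a subsequence on which $\delta$, $D$, $e_1=M-\mu-z_1$ and $e_2=M-y_0-z_2$ converge. Use the same letters for their limits. Then $e_2+D\le Z$.

On links 1 and 2, each of the first $r$ packets of a batch of rank $r$ adds $p$ to the expected rank. The first redundant packet adds $p(1-p^r)\le1/2$. By concavity, sending $r+j$ packets loses at least $(1-p)r-j/2$ in expected rank, for every $j\ge-r$.

On link 1, this bound and $z_1\le pM$ give $e_1\ge\delta^+/2$. On link 2 the mean redundancy tends to $1/2+e_1$, so the same bound gives $e_2\ge e_1/2$. Hence
$$0\le e_1\le2s,\qquad e_2\ge0,\qquad D\le Z,\qquad\delta\le4s.$$

As the mean redundancy is positive, node 1 sends at least $r$ packets for rank $r$. Thus $\Pr(R_2<M/2)=o(1/M)$. A batch of rank at least $M/2$ that is lost in the tail loses at least $M/2$ in rank. Therefore $M\beta\Pr(R_L\ge1)\ge M-\delta-2D-o(1)$, and
$$U\le e_2+\delta+3D+o(1).$$
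By (17), $\delta\ge-3s$. Also $U\le7s+o(1)$.

**The choice at node 1.** The gain $p(1-p^r)$ of the first redundant packet strictly increases with $r$. For large $M$ it exceeds $0.29$ when $r\ge M/2$. The gain of a second redundant packet is at most $\Pr(\Pi\ge2)+o(1)<0.16$. So for small $s$, (IP) gives one redundant packet to the highest-ranked fraction $1/2+e_1+o(1)$ of the batches, and none to the others.

Since $|\delta|$ and $e_1$ are $O(s)$, we obtain $\mathbb E[W(R_2)]=\Psi_{\rm ad}+O(s)+o(1)$. Also $\mathbb E[W(R_L)]\ge\mathbb E[W(R_2)]-D-o(1)$, because $0\le W\le1$. Now (17) gives $D\ge s(\Psi_{\rm ad}-O(s))$, with an absolute implied constant. For small $s$ this exceeds $Z$, a contradiction. ∎

## Appendix E: Proof of Theorem 4

We build a path on which adaptive recoding must either deliver little rank or spread it over many small batches. A final link then passes only a limited number of batches.

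**The first $N$ links.** Fix $\varepsilon\in(0,1)$, and let $\Pr(W>y)=y^{-\varepsilon}$ for $y\ge1$. Each of the first $N$ links has speed $M^2$. Its loss pattern draws a period $P=\lceil MW\rceil$ and a uniform phase, and delivers one packet per period. This pattern is stationary. We will fix $N$ and then let $M\to\infty$.

Given $P$, the next rank is supported on two consecutive integers and has mean $\min\{r,t/P\}$. So the right derivative of $E_r$ at $t$ is $\mathbb E[P^{-1};P>\lfloor t/r\rfloor]$. It is positive, depends only on $\lfloor t/r\rfloor$, and strictly decreases in that integer from $M$ onwards.

**Adaptive recoding.** Put $x_l=\beta\mathbb E[R_l]/M$ and $Q_l=\beta\mathbb E[R_l^2]/M^2$, so that $x_0=Q_0=\beta$. For $1\le l\le N$, the link capacity gives $x_l\le\mathbb E[1/W]\le1/2$. At node $l<N$, the rank-weighted mean of $t_r/r$ is $M/x_l$, which is at least $2M$ at a relay. Comparing slopes shows that $|t_r/r-M/x_l|\le1$ for every positive rank that occurs. At the source this is immediate.

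For $x\le1$ and $m=1,2$,
$$\mathbb E[\min\{1,1/(xW)\}^m]=1-\frac{x^\varepsilon}{1+\varepsilon/m}.$$
Rounding of ranks adds at most $x_l/M$ to $Q_l$. So, uniformly in $\beta\le1$, the pairs $(x_l,Q_l)$ converge as $M\to\infty$ to the solution of
$$x_l=x_{l-1}\Big(1-\frac{x_{l-1}^\varepsilon}{1+\varepsilon}\Big),\qquad Q_l=Q_{l-1}\Big(1-\frac{x_{l-1}^\varepsilon}{1+\varepsilon/2}\Big).\tag{18}$$
A rate $\beta>1$ gives the same $x_1$ as $\beta=1$ and, up to $o(1)$, no larger $Q_1$. It therefore suffices to bound (18) for $x_0=Q_0\in(0,1]$.

Since $(1-y)^{-\varepsilon}\ge1+\varepsilon y$, we have $x_N^{-\varepsilon}\ge x_0^{-\varepsilon}+\varepsilon N/(1+\varepsilon)$. With $\zeta=(x_N/x_0)^\varepsilon\le1$, this gives
$$x_N\le\big((1+\varepsilon)(1-\zeta)/(\varepsilon N)\big)^{1/\varepsilon}\le e^{1-\zeta/\varepsilon}(\varepsilon N)^{-1/\varepsilon}.$$
Bernoulli's inequality gives $Q_l/Q_{l-1}\le(x_l/x_{l-1})^{1+\varepsilon/(2+\varepsilon)}$. Hence $Q_N\le x_N\zeta^{1/3}$. As $e^{-y}y^{1/3}\le1$ for $y\ge0$, adaptive recoding satisfies, uniformly in $\beta$,
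$$Q_N\le e\,\varepsilon^{1/3}(\varepsilon N)^{-1/\varepsilon}+o(1).\tag{19}$$

**A better scheme.** Take $\beta=1/2$, and let each node divide its resource equally among the batches of rank $M$. As $M\to\infty$, the rate $y_l$ of these batches satisfies $y_l=y_{l-1}(1-y_{l-1}^\varepsilon)$. Then $y_l\to0$ and $y_l^{-\varepsilon}-y_{l-1}^{-\varepsilon}\to\varepsilon$, so $y_N\sim(\varepsilon N)^{-1/\varepsilon}$. Fix $N$ such that
$$y_N>\bar y:=\tfrac12(\varepsilon N)^{-1/\varepsilon}.$$

**The last link.** Link $N+1$ has speed $\bar yM^3$. It delivers $M$ consecutive packets in every period of $M^3$ slots, with uniform phase. Sending $M^3$ packets delivers a full batch, so $\mathrm{OPT}\ge\bar yM$ for large $M$.

A batch sent with $t$ packets receives anything with probability at most $(t+M)/M^3$. Under adaptive recoding, batches of positive rank reach node $N$ at rate at most $Mx_N\le M$. Thus $\beta\Pr(R_{N+1}\ge1)\le\bar y+1/M$. By the Cauchy–Schwarz inequality and (19),
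$$\frac{\mathrm{AR}_\infty(\beta)}{\mathrm{OPT}}\le\frac{\sqrt{Q_N(\bar y+1/M)}}{\bar y}\le\sqrt{2e}\,\varepsilon^{1/6}+o(1),$$
uniformly in $\beta$. Choosing $\varepsilon$ small and then $M$ large proves the theorem. ∎
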